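# What a Social Graph Knows About the Items: Rating Estimation Beyond Saturation

Claude

*Autonomous unpublished manuscript*

## Abstract

In binary rating estimation, a social graph is known to reduce the sample complexity only until the user clusters are identified. We ask whether this saturation survives when the probability of a friendship depends on how many items the two users agree on. We characterize the optimal sample complexity of this model with $k$ clusters and $m$ items, outside a narrow range around $k=m$. For two clusters the saturation is unchanged. For growing $k$ below $m$, the graph corrects individual ratings and can lower the complexity from $km\log(km)$ to $km\log(m/k)$, times an explicit noise factor. For $k\gg m$, the complexity collapses to $2m\log m$ once the graph passes a sharp quality threshold. Thus a population in which everyone has a different taste can require no more ratings than a population with two tastes, including the leading constant. Polynomial-time algorithms attain the limit below $m$ clusters and above roughly $m^3$ clusters.

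## 1 Introduction

Ahn, Lee, Cha and Suh [1] determined how much a social graph helps in recovering a binary rating matrix. They consider two clusters of users, each with its own rating vector, and a stochastic block model on the clusters. One of their findings is that the gain saturates. However good the graph is, $2m\log m/(\sqrt{1-\theta}-\sqrt\theta)^2$ ratings are needed, where $m$ is the number of items and $\theta$ is the noise level.

Their model is motivated by homophily. It treats the distance between the rating vectors and the edge probability between the clusters as unrelated parameters, whereas homophily suggests that the former determines the latter. In that case, changing one rating slightly changes the law of the graph. Can a graph on the users then reveal what they like, in addition to who is alike? With two clusters the graph measures a single distance, which is of no use. With $k$ clusters it measures $\binom k2$ distances, and the answer changes.

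**Main contributions.** First, we find the sharp threshold for this model (Theorem 1). It involves a new measure $J$ of graph quality. Without the graph, each of the $km$ unknown signs needs $\log(km)$ units of information from the ratings, and the graph supplies $\min\{J,2\log k\}$ of them. When this exceeds $\log(km)$, the graph determines the whole matrix up to the order and signs of its columns. Ratings are then needed only to match columns to items.

Second, we attain the threshold in polynomial time for $k\le m/(\log m)^{\omega(1)}$ and for $k=\omega(m^3\log m)$ (Theorems 2 and 3).

**Related works.** The result of [1] has been extended to richer preference models [2], item graphs [3], hierarchies [4] and hypergraphs [5]. In these works, the law of the user graph depends only on cluster labels. The closest in spirit is [4], where linear constraints imposed on the rating vectors reduce the cost of learning them. Our rating vectors are independent, and all redundancy comes from the graph. Majority voting with known clusters and no graph is analyzed in [6].

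Our graph is a latent space model [7]. Results in growing dimension, such as [8, 9], recover continuous latent vectors approximately and up to rotation. Kapralov et al. [10] and Buhai et al. [11] recover almost all vertices of a percolated hypercube, whose dimension is logarithmic in the number of vertices. We borrow their use of the Friedgut–Kalai–Naor theorem [12] and, from [11], its combination with sum-of-squares rounding. Kueng and Tropp [13] factor an exact Gram matrix into sign vectors and leave the noisy problem open. Corollary 1 gives a sharp noise threshold for recovering every coordinate in polynomially growing dimension. We know of no earlier version of it or of Theorem 1.

**Notation.** Logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm. Limits are taken as $m\to\infty$, and "whp" means with probability tending to one.

## 2 Model

There are $n$ users, divided into $k\ge2$ clusters of size $\ell=n/k$. We assume $\log k=O(\log m)$ and allow $k=n$. Let $U\in\{\pm1\}^{k\times m}$ be uniformly random, with rows $u_a$ and columns $U_j$. Row $R_i$ of the rating matrix $R$ equals $u_a$ when user $i$ is in cluster $a$.

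**Observation model.** Given $U$, the following observations are independent.

*1. Ratings ($N$).* Each entry of $R$ is independently observed with probability $p\le1/2$, and is then flipped with a fixed probability $\theta\in(0,1/2)$. Unobserved entries of $N$ are zero.

*2. Social graph ($G$).* Each pair of users $i,i'$ is independently joined with probability $g(\langle R_i,R_{i'}\rangle)$, where
$$g(x)=\rho F(x/w).$$
Here $F:\mathbb R\to(0,1)$ is fixed, nondecreasing and bounded away from $0$ and $1$. Its derivative is bounded and continuous, with $F'(0)>0$. The density $\rho\in(0,1]$ and the width $w$ may vary, subject to $\omega(\sqrt m\log m)\le w\le m$.

The basic case is $w=m$, where friendship depends on the fraction of shared opinions. For $k=2$ and rating vectors at distance $\gamma m$, this is the graph of [1] with $\alpha=g(m)$ and $\beta=g((1-2\gamma)m)$.

**Performance metric.** Let $P_e$ be the probability that an estimator does not output $R$. The parameters are known. Since saturation concerns what happens after the clusters are found, we also give the clusters to the estimator. This strengthens the converse and is vacuous for $k=n$. Proposition 1 gives conditions under which it is unnecessary.

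**Goal.** We seek the smallest expected number of ratings $nmp$ that allows $P_e\to0$.

## 3 Optimal sample complexity

Define
$$\kappa=(\sqrt{1-\theta}-\sqrt\theta)^2,\qquad I_r=-\log(1-\kappa p),\qquad L=\log(km),$$
$$J=\frac{n^2\,g'(0)^2}{2k\,g(0)(1-g(0))}.$$
For large $k$, the quantity $J$ is asymptotically the Bhattacharyya distance between the laws of $G$ before and after one entry of $U$ is flipped. We consider two regimes, and set
$$\Phi=\begin{cases}k\log(m/k)&\text{if }k\le m/(\log m)^{\omega(1)}\quad\text{(few clusters)},\\ 2\log m&\text{if }k=\omega(m)\quad\text{(many clusters)}.\end{cases}$$

**Theorem 1.** *Fix $\epsilon\in(0,1)$. In either regime, some estimator has $P_e\to0$ if*
$$nI_r\ge\max\big\{k\big((1+\epsilon)L-J\big),\ (1+\epsilon)\Phi\big\},$$
*and every estimator has $P_e\to1$ if*
$$nI_r\le\max\big\{k\big((1-\epsilon)L-J\big),\ (1-\epsilon)\Phi\big\}.$$

*Proof:* Sec. 5 gives an outline, and the supplementary material gives all details. □

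When $p=o(1)$, the number of ratings is $(1+o(1))\,mnI_r/\kappa$. Table 1 displays the resulting complexity.

Table 1: **Optimal sample complexity, multiplied by $\kappa$.** Here $k=m^{a+o(1)}$ and $J/\log m\to b\in[0,\infty]$. The first three rows assume $\ell=\omega(\log m)$.

| Clusters | Graph quality | Complexity |
|---|---|---|
| $a<1$ | $b<2a$ | $(1+a-b)\,km\log m$ |
| $a<1$ | $b\ge2a$ | $(1-a)\,km\log m$ |
| $a>1$ | $b<1+a$ | $(1+a-b)\,km\log m$ |
| $a>1$ | $b>1+a$ | $2m\log m$ |

For $k=2$ we obtain the saturated value $2m\log m/\kappa$ of [1], whatever $J$ is. With a good graph, the complexity is not monotone in $k$. It rises to nearly $m^2$ and then returns to its value at $k=2$.

**Example 1** (fewer users than items). Take $\rho=1$, $k=m^{1/4}$, $w=m^{0.6}$ and $n=m^{0.8}$. Then $J=\omega(\log m)$, and the graph saves 40% of the ratings required with known clusters alone. In [1], the graph saves nothing when $n\ll m$.

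**Example 2** (no clusters). Take $\rho=1$, $w=m$ and $k=n\ge Cm^2\log m$, with $C$ large. Without the graph, even a full set of noisy ratings cannot determine $R$. With it, $(2+o(1))m\log m/\kappa$ ratings are necessary and sufficient. All $nm$ preferences are recovered although almost every user has rated nothing.

**Remark 1.** If $n\le m^{O(1)}$, the lower bound $km\log(m/k)$ holds for every block model on the clusters, with edge probabilities that are arbitrary functions of $U$ (Sec. I-B). A good homophilous graph is therefore as useful as any block model designed to encode the ratings.

**Implications on latent vector recovery.** Call two matrices *equivalent* if they differ by permuting and negating columns. Equivalent matrices induce the same law of $G$.

**Corollary 1.** *Let $k=\omega(m)$ and $p=0$. If $J\ge(1+\epsilon)L$, then $U$ can be recovered up to equivalence whp. If $J\le(1-\epsilon)L$, every estimator fails to do so whp.*

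The clusters themselves can be found by known methods.

**Proposition 1.** *There is a constant $C=C(F)$ such that $G$ determines the clusters whp if $\ell\rho\ge C\log n$. They can be found in polynomial time if also $\ell^2\rho\ge Cn$.*

## 4 Proposed algorithms

Let $A_{ab}$ be the number of edges between clusters $a$ and $b$. Let $V_{aj}$ be the sum of $N_{ij}$ over the users of cluster $a$. Put
$$c_r=\log\frac{1-\theta}{\theta},\qquad v=g(0)(1-g(0)),\qquad h=\frac{g'(0)}v,$$
so that $J=k\ell^2vh^2/2$.

**Description of Algorithm 1.** This algorithm starts from the ratings.

*Stage 1 (Majority vote):* Set $\hat U_{aj}=\operatorname{sign}V_{aj}$, breaking ties by fair coins. If $k<\log^4m$, output $\hat U$.

*Stage 2 (Correction by the graph):* For each $(a,j)$, output $\operatorname{sign}(c_rV_{aj}+2hT_{aj})$, where
$$T_{aj}=\sum_{b\ne a}\hat U_{bj}\Big[A_{ab}-\ell^2g\big(\langle\hat u_a,\hat u_b\rangle-\hat U_{aj}\hat U_{bj}\big)\Big].$$

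Stage 2 subtracts the edges explained by the other items, as in interference cancellation for multiuser detection [14]. After reading the input, the algorithm takes $O(k^2m)$ operations.

**Description of Algorithm 2.** This algorithm starts from the graph. For a sum $S$ of $m$ uniform signs, let $g_0=\mathbb Eg(S)$ and $g_1=\mathbb E[Sg(S)]/m$. Define a $k\times k$ matrix $M$ with zero diagonal by
$$M_{ab}=\frac{A_{ab}/\ell^2-g_0}{kg_1}.$$

*Stage 1 (Approximate columns):* For a small constant $\eta>0$, apply the sum-of-squares rounding of [15] to the constraints
$$x_a^2=1\quad(1\le a\le k),\qquad x^\top Mx\ge(1-\eta)k.\tag{1}$$
Take the entrywise signs of the $m$ output vectors.

*Stage 2 (Refinement):* Apply the projected power step [16] $x\leftarrow\operatorname{sign}(Mx)$ to each vector $\lceil\log_2k\rceil$ times.

*Stage 3 (Matching):* Order and sign the vectors to form the matrix $U'$ that maximizes $\sum_{a,j}V_{aj}U'_{aj}$. This is a linear assignment problem.

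**Theoretical performance guarantee.** Write $\mu=\ell I_r$.

**Theorem 2.** *Algorithm 1 recovers $U$ whp if $\mu\to\infty$, $\mu\ge\log(m/k)+9\log\log m$ and $\mu+J\ge(1+\epsilon)L$.*

**Theorem 3.** *Let $k=\omega(m^3\log m)$, $J\ge(1+\epsilon)L$ and $nI_r\ge2(1+\epsilon)\log m$. For sufficiently small $\eta=\eta(\epsilon)$, Algorithm 2 runs in polynomial time and recovers $U$ whp.*

*Proof:* See Sec. II of the supplementary material. □

## 5 Proof outline of Theorem 1

**Achievability:** Theorem 2 applies unless there are many clusters and $J>L$. In that case we maximize the likelihood of $G$. The difficulty is that all columns contribute to the same inner products, so errors in different columns could cancel. Lemma 3 bounds the Gram matrix error below by a sum over columns, with no loss in the leading constant. The union bound then factorizes.

**Converse:** There are three obstructions. First, the ratings leave about $kme^{-\mu}$ entries tied, while the graph carries only $O(k^2\log m)$ bits. Second, when $\mu+J<L$, many single flips are about as likely as the truth. Third, the graph cannot detect an exchange of two columns, and the ratings miss some such exchange when $nI_r<2\log m$.

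## 6 Conclusion

When friendship depends on agreement, the saturation found in [1] reflects the small number of clusters. With many clusters, the graph can replace almost all of the ratings.

Two gaps remain. We do not determine the optimal complexity for $k$ between $m/\mathrm{polylog}(m)$ and $O(m)$. For $m\ll k=O(m^3\log m)$, we reach $2m\log m/\kappa$ only by exhaustive search. Our guarantees are also for random rating vectors, whereas [1] treats the worst case.

---

# Supplementary Material

## I. Proof of optimal sample complexity (Theorem 1)

We pass to subsequences when splitting into cases. Put $W=\sqrt m\log m$. Call a sign matrix *spread* if all inner products of distinct rows have absolute value at most $W$. By Hoeffding's inequality, $U$ is spread whp. If $k\ge m^{\Omega(1)}$, then whp also
$$\max_{j\ne j'}|\langle U_j,U_{j'}\rangle|\le\sqrt k\log m=o(k).\tag{2}$$

The variables $N_{ij}R_{ij}$ are i.i.d. and independent of $(U,G)$.

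**Lemma 1.** *A sum $X$ of $t$ of these variables satisfies*
$$\Pr(X\le0)\le\mathbb Ee^{-c_rX/2}=e^{-tI_r},\qquad \Pr(X=0)\ge\frac{e^{-tI_r}}{2\pi\sqrt{1+tI_r/\kappa}}.$$

We next record some facts about the graph. We have $v\asymp\rho$, $h\asymp1/w$ and $\sup|g'|=O(vh)$. Let $s(x)$ be the logit of $g(x)$, and let $\varphi(s)=\log(1+e^s)$. Since $W=o(w)$ and $|\varphi'''|\le\varphi''$, uniformly for $|x|\le2W$ and $|t|\le h$,
$$g'(x)\sim vh,\qquad s'(x)\sim h,\qquad \varphi''(s(x)+t)\sim v.\tag{3}$$
In particular, if $A$ has law $\mathrm{Bin}(\ell^2,g(x))$, then
$$\log\mathbb Ee^{\pm h(A-\mathbb EA)}=(1+o(1))\,\ell^2vh^2/2=(1+o(1))J/k.\tag{4}$$

The Bhattacharyya coefficient of two laws $\mathbb P,\mathbb P'$ is $B=\mathbb E_{\mathbb P}\sqrt{d\mathbb P'/d\mathbb P}$. By Markov's inequality, it bounds $\mathbb P(d\mathbb P'/d\mathbb P\ge1)$.

**Lemma 2.** *Suppose that inner products of distinct rows are at most $2W$ in absolute value in both $U$ and $U'$. The laws they induce on the edges of any set $\mathcal P$ of cluster pairs satisfy, uniformly,*
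$$-\log B=(1+o(1))\frac J{4k}\sum_{\{a,b\}\in\mathcal P}\big(\langle u_a,u_b\rangle-\langle u'_a,u'_b\rangle\big)^2.$$

All lemmas are proved in Appendix A.

### A. MLE Achievability

With few clusters, the sufficient condition implies the hypotheses of Theorem 2. The same holds with many clusters if $\mu\ge\epsilon L/2$. After halving $\epsilon$, it remains to treat
$$k=\omega(m),\qquad J\ge(1+\epsilon)L,\qquad nI_r\ge2(1+\epsilon)\log m.$$

Let $P$ be the orthogonal projection onto the column space of $U$, and let $P^\perp=I-P$.

**Lemma 3.** *If $U$ has full column rank and least singular value $\sigma$, then every $U'\in\mathbb R^{k\times m}$ satisfies*
$$\|UU^\top-U'U'^\top\|_F^2\ge2\sigma^2\sum_j\|P^\perp U'_j\|^2.$$

Part (b) of the next lemma is a stable form of Odlyzko's theorem [18] that the span of random sign vectors contains no further sign vectors.

**Lemma 4.** *Let $k=\omega(m)$. Whp all singular values of $U$ are $(1+o(1))\sqrt k$. Moreover:*

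*(a) For each $\delta>0$ there is $\zeta>0$ such that whp $\|Pz\|^2\le\delta\|z\|^2$ for all $z$ with at most $\zeta k$ nonzero entries.*

*(b) For each $\zeta>0$ there is $c>0$ such that whp every $x\in\{\pm1\}^k$ with $\|P^\perp x\|^2\le ck$ is within Hamming distance $\zeta k$ of some $\pm U_j$.*

*Step 1 (Recovery up to equivalence).* Let $\mathcal U$ consist of the spread sign matrices whose distinct columns have inner products at most $k/2$ in absolute value. Maximize the likelihood of $G$ over $\mathcal U$.

Condition on a matrix $U\in\mathcal U$ satisfying Lemma 4 with $\delta=\epsilon/8$ and $\zeta\le1/10$. By Lemmas 2 and 3, a given $U'\in\mathcal U$ is at least as likely as $U$ with probability at most $\prod_j f(U'_j)$, where
$$f(x)=\exp\Big(-(1-o(1))\frac J4\|P^\perp x\|^2\Big).$$

Call $x$ *near* if it is at distance $d\le\zeta k$ from some $\pm U_j$. Lemma 4(a), applied to $x\mp U_j$, gives $\|P^\perp x\|^2\ge4(1-\delta)d$. Hence $f(x)\le(km)^{-(1+\epsilon/2)d}$. If $x$ is not near, Lemma 4(b) gives $f(x)\le e^{-ckJ/5}$.

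Two columns of $U'$ cannot be near the same $\pm U_j$, since their inner product would be at least $3k/5$ in absolute value. Every equivalence class therefore has a representative whose $j$th column is either within distance $\zeta k$ of $U_j$ or not near. The likelihood is constant on classes. Summing over representatives other than $U$ bounds the error probability by
$$\Big(1+\sum_{d\ge1}k^d(km)^{-(1+\epsilon/2)d}+2^ke^{-ckJ/5}\Big)^m-1=(1+o(1/m))^m-1=o(1).$$

*Step 2 (Matching).* Apply Stage 3 of Algorithm 2. We use the standard union bound for database alignment [19]. At most $(2m)^t$ matrices equivalent to $U$ differ from it in exactly $t$ columns. By (2), each changes at least $(1/2-o(1))nt$ entries of $R$. By Lemma 1, the error probability is at most
$$\sum_{t\ge1}\big(2m\,e^{-(1/2-o(1))nI_r}\big)^t=o(1).\qquad\square$$

### B. Converse

Call $(a,j)$ *tied* if $V_{aj}=0$. Flipping a tied entry preserves the likelihood of $N$. Entries are tied independently of one another and of $(U,G)$, with a probability $\tau$ estimated by Lemma 1 with $t=\ell$.

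**1) Failure if $\mu\le\log(m/k)-2\log\log m$.** The number $t$ of tied entries is binomial, with mean $km\tau=\Omega(k^2\log^{3/2}m)$. Thus $t=\omega(k^2\log m)$ whp.

Reveal $N$ and all untied entries of $U$. The tied entries remain uniform. The graph depends on them only through $UU^\top$, which takes at most $(m+1)^{k^2/2}$ values. Even given $UU^\top$, the success probability is at most $(m+1)^{k^2/2}2^{-t}=o(1)$. This proves the bound involving $\Phi$ for few clusters.

For Remark 1, replace $UU^\top$ by the edge counts within and between clusters. These are sufficient statistics in any block model, and they take at most $(\ell^2+1)^{k^2}=e^{O(k^2\log m)}$ values.

For the other two cases, call $U'\ne U$ a *rival* if its likelihood is at least $e^{-2}$ times that of $U$. It suffices to show that the number of rivals tends to infinity in probability. Indeed, the posterior $\pi$ then satisfies $\mathbb E\pi(U)\to0$, and every estimator obeys
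$$(1-P_e)^2\le(\mathbb E\max\pi)^2\le\mathbb E\sum_{U'}\pi(U')^2=\mathbb E\pi(U).$$

**2) Failure if $\mu+J\le(1-\epsilon)L$.** If $k<m^{\epsilon/4}$, case 1 applies. Otherwise, condition on a spread $U$ satisfying (2), and fix a set $H$ of $\lfloor k/L^2\rfloor$ clusters. For $a\in H$, let $\Lambda_{aj}$ be the likelihood ratio for flipping $U_{aj}$, computed from the edges between cluster $a$ and the clusters outside $H$.

**Lemma 5.** *Uniformly in $a\in H$ and $j$, we have $\Pr(\Lambda_{aj}\ge e^{-1})=e^{-J+o(L)}$.*

Compare the two matrices obtained by flipping $(a,j)$ and $(a,j')$, where $j\ne j'$. By (2), their $(a,b)$ inner products differ by $4$ for $(1/2+o(1))k$ clusters $b\notin H$, and agree for the other $b\notin H$. Their Bhattacharyya coefficient is $\mathbb E\sqrt{\Lambda_{aj}\Lambda_{aj'}}$. Lemma 2 and Markov's inequality give
$$\Pr(\Lambda_{aj}\ge e^{-1},\ \Lambda_{aj'}\ge e^{-1})\le e^{-2J+o(L)}.$$

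Let $X_a$ count the tied entries $(a,j)$ with $\Lambda_{aj}\ge e^{-1}$. Put $y=me^{-\mu-J}$, so that $ky\ge e^{\epsilon L}$. Since $\tau=e^{-\mu+o(L)}$,
$$\mathbb EX_a=ye^{o(L)},\qquad \mathbb EX_a^2\le(y+y^2)e^{o(L)}.$$
Hence $\Pr(X_a>0)\ge\min\{y,1\}e^{-o(L)}$. The variables $X_a$ are independent, and
$$\sum_{a\in H}\Pr(X_a>0)\ge\min\{e^{\epsilon L},k\}\,e^{-o(L)}\to\infty.$$

For any fixed $t$, we can therefore whp select $t$ such entries without inspecting the edges inside $H$. For each selected flip, the likelihood ratio $\Lambda'$ of those remaining edges satisfies
$$\mathbb E(\sqrt{\Lambda'}-1)^2=2-2B=O(J/L^2)=o(1),$$
by Lemma 2. Thus all $t$ flips are rivals whp.

**3) Failure if $k=\omega(m)$ and $nI_r\le2(1-\epsilon)\log m$.** Condition on $U$ satisfying (2). Let $D_{jj'}$ be the set of $(1/2+o(1))n$ users with $R_{ij}\ne R_{ij'}$. Let $E_{jj'}$ be the event
$$\sum_{i\in D_{jj'}}N_{ij}R_{ij}=\sum_{i\in D_{jj'}}N_{ij'}R_{ij'}=0.$$
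On this event, exchanging columns $j$ and $j'$ preserves the likelihood.

Lemma 1 gives $\Pr(E_{jj'})=e^{-nI_r}m^{o(1)}$. Events for disjoint pairs are independent. Two events sharing one item impose zero sums in three different columns, so their intersection has probability at most $e^{-3nI_r/2}m^{o(1)}$.

Put $y=me^{-nI_r/2}\ge m^\epsilon$. The number of events that occur has mean $y^2m^{o(1)}$ and variance at most $(y^2+y^3)m^{o(1)}$. It tends to infinity in probability by Chebyshev's inequality. □

### C. Proofs of Corollary 1 and Proposition 1

The positive part of Corollary 1 is Step 1 of Sec. I-A. For the negative part, suppose that recovery up to equivalence succeeds with nonvanishing probability. Add ratings with $nI_r=3\log m$, so that $\mu=o(1)$. Step 2 then recovers $U$ with nonvanishing probability, contradicting case 2 above. □

For Proposition 1, we use two results of Chen and Xu [20, Table 1] on planted partitions with cluster size $\ell$ and edge probabilities $\alpha>\beta$. Consider the inner product of the adjacency matrix with a cluster matrix $Y\in\{0,1\}^{n\times n}$.

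- If $(\alpha-\beta)^2\ge C\alpha\log n/\ell$, the true cluster matrix is whp the unique maximizer among balanced partitions.
- If $(\alpha-\beta)^2\ge C(\alpha\log n/\ell+\beta n/\ell^2)$, it is whp the unique maximizer over a tractable convex relaxation contained in $[0,1]^{n\times n}$.

Take $\alpha=g(m)\ge\rho F(1)$ and $\beta=\rho(F(0)+F(1))/2$, so that $\alpha-\beta\asymp\rho$. For spread $U$, all between-cluster probabilities are eventually at most $\beta$. Thus $G$ can be obtained from the planted partition by deleting edges between clusters. Such deletions preserve the true objective value and cannot increase any other. □

## II. Proof of efficient algorithms (Theorems 2 and 3)

### A. Algorithm 1 achieves exact recovery

Write $\hat U_{aj}=U_{aj}\xi_{aj}$. The signs $\xi_{aj}$ are i.i.d. and independent of $(U,G)$, and $q=\Pr(\xi_{aj}=-1)\le e^{-\mu}$. Hence $q=o(1)$ and $mq\le k/\log^9m$. If $k<\log^4m$, then $kmq=o(1)$ and Stage 1 succeeds whp.

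Now let $k\ge\log^4m$ and fix $(a,j)$. For $b\ne a$, set
$$\sigma_b=U_{aj}U_{bj},\qquad S_b=\langle u_a,u_b\rangle-\sigma_b,\qquad \hat S_b=\langle\hat u_a,\hat u_b\rangle-\hat U_{aj}\hat U_{bj},$$
and let $D_b=(g(S_b)-g(\hat S_b))/(vh)$. We claim that, with probability $1-o(1/(km))$,
$$\max_b|S_b|\le W,\qquad \sum_b\xi_{bj}=(1-o(1))k,\qquad \sum_b\sigma_b\xi_{bj}D_b=o(k).\tag{5}$$

The first two assertions follow from Hoeffding's inequality. For the third, note that
$$S_b-\hat S_b=\sum_{j'\ne j}U_{aj'}U_{bj'}(1-\xi_{aj'}\xi_{bj'})$$
is a sum of independent centered terms, each bounded by $2$ and of variance at most $8q$. Bernstein's inequality and $\sup|g'|=O(vh)$ give, with the required probability,
$$\max_b|D_b|=O\big(\sqrt{mq\log m}+\log m\big)=O(\sqrt k/\log m).$$
The $D_b$ do not involve column $j$. Given all of them, the $\sigma_b\xi_{bj}$ are independent uniform signs. Hoeffding's inequality now bounds the third sum by $O(k/\sqrt{\log m})$, which proves (5).

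Condition on $U$ and on all entries of $\xi$ except $\xi_{aj}$, and assume (5). By (3),
$$g(S_b+\sigma_b)-g(\hat S_b)=vh\big((1+o(1))\sigma_b+D_b\big).$$
Together with (4), this gives
$$\log\mathbb Ee^{-hU_{aj}T_{aj}}=-\frac{2J}k\sum_b\big[(1+o(1))\xi_{bj}+\sigma_b\xi_{bj}D_b\big]+(1+o(1))J=-(1+o(1))J.$$
The variable $U_{aj}V_{aj}$ is independent of the conditioning and of the graph. By Lemma 1 and Markov's inequality,
$$\Pr\big(U_{aj}(c_rV_{aj}+2hT_{aj})\le0\big)\le e^{-\mu-(1-o(1))J}\le(km)^{-1-\epsilon/2}.$$
A union bound over $(a,j)$ proves Theorem 2. □

### B. Stage 1 of Algorithm 2 finds approximate columns

**Lemma 6.** *Under the hypotheses of Theorem 3, $g_1\sim vh$, and $\|M-P\|=o(1)$ whp.*

We use the following theorem of Ma, Shi and Steurer [15, Sec. 5]. Let $b_1,\dots,b_m\in\mathbb R^k$ be unit vectors with $\|\sum_jb_jb_j^\top\|\le1+\eta'$, where $\eta'$ is below an absolute constant. Suppose that they satisfy a polynomial system which implies
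$$\sum_j\langle b_j,x\rangle^4\ge(1-\eta')\|x\|^4$$
by a sum-of-squares proof of constant degree. Then a polynomial-time algorithm, given only the system, whp outputs $m$ unit vectors such that each $b_j$ is within $O(\sqrt{\eta'})$ of one of them, up to sign.

We apply this to $b_j=U_j/\sqrt k$, after rescaling (1). By Lemmas 4 and 6, whp every $U_j$ satisfies (1) and the norm condition holds. It remains to give the sum-of-squares proof. Define the linear forms
$$\lambda=U^\top x/k,\qquad y=U\lambda,\qquad z=x-y,$$
and write $\mathbb E_k$ for the average over the $k$ coordinates. By Lemmas 4 and 6, system (1) gives in degree two
$$1-2\eta\le\|\lambda\|^2\le1+\eta,\qquad \mathbb E_ky^2\le(1+\eta)\|\lambda\|^2,\qquad \mathbb E_kz^2\le3\eta.$$

Since $k=\omega(m^3\log m)$, the matrix Chernoff inequality shows that the characters of degree at most three, evaluated on the rows of $U$, have empirical Gram matrix $I+o(1)$ in operator norm whp. For a uniform sign vector $u$, both $\langle u,\lambda\rangle^2$ and $\langle u,\lambda\rangle^3$ are combinations of these characters. The following inequalities thus have sum-of-squares proofs:
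$$\mathbb E_ky^4\ge(1-\eta)\mathbb E\langle u,\lambda\rangle^4=(1-\eta)\Big(3\|\lambda\|^4-2\sum_j\lambda_j^4\Big),$$
$$\mathbb E_ky^6\le2\,\mathbb E\langle u,\lambda\rangle^6\le30\|\lambda\|^6.$$
The last inequality holds coefficientwise, and all its monomials are squares.

Completing two squares in each coordinate gives
$$2y^4=2y^3x-2y^3z\le y^4+x^2y^2+\sqrt\eta\,y^6+z^2/\sqrt\eta.$$
Averaging yields $\mathbb E_ky^4\le1+O(\sqrt\eta)$, and hence $\sum_j\lambda_j^4\ge1-O(\sqrt\eta)$. This is the required inequality, proved in degree six.

The $b_j$ are nearly orthogonal, so they correspond to distinct outputs. After taking signs, each output differs from its column $\pm U_j$ in $O(\sqrt\eta)k$ coordinates.

### C. Stages 2 and 3 achieve exact recovery

Put $\delta=\epsilon/8$. We first show that whp
$$U_{aj}(MU_j)_a\ge\delta\qquad\text{for all }a,j.\tag{6}$$
In the notation of Sec. II-A,
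$$\mathbb E\big[U_{aj}(MU_j)_a\mid U\big]=\frac1k\sum_b\sigma_b\frac{g(S_b+\sigma_b)-g(S_b)}{g_1}+\frac1k\sum_b\sigma_b\frac{g(S_b)-g_0}{g_1}.$$
For spread $U$, the first term is $1+o(1)$. The second is an average of independent signs with coefficients of size $O(W)$ that do not depend on those signs. By Hoeffding's inequality, it is $o(1)$ for all $(a,j)$ whp.

A failure of (6) at $(a,j)$ then requires
$$h\sum_b\sigma_b\big(A_{ab}-\mathbb E[A_{ab}\mid U]\big)\le-2(1-\delta-o(1))J.$$
By (4), this has probability at most $e^{-(1-2\delta-o(1))J}=o(1/(km))$. This proves (6).

By Lemmas 4(a) and 6, there is $\zeta>0$ such that whp $\|Mz\|\le\delta\|z\|/3$ for all $z$ with at most $\zeta k$ nonzero entries. Suppose that $x$ differs from $U_j$ in $d\le\zeta k$ coordinates, and put $z=x-U_j$. By (6), each wrong coordinate of $\operatorname{sign}(Mx)$ has $|(Mz)_a|\ge\delta$. There are at most $\|Mz\|^2/\delta^2\le4d/9$ such coordinates. The same argument applies to $-U_j$.

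For small $\eta$, Stage 2 therefore recovers $U$ up to equivalence. Stage 3 succeeds by Step 2 of Sec. I-A. This proves Theorem 3. □

## Appendix A: Proof of lemmas

### A. Proof of Lemma 1

Each summand equals $1,0,-1$ with probabilities $p(1-\theta),\,1-p,\,p\theta$. Weighting the value $x$ by $e^{-c_rx/2}$ gives total mass $1-\kappa p$. This proves the first claim.

The normalized weighted law is symmetric, and is nonzero with probability $\tilde p=p(1-\kappa)/(1-\kappa p)\le p\le1/2$. Fourier inversion gives
$$\Pr(X=0)=\frac{e^{-tI_r}}{2\pi}\int_{-\pi}^{\pi}\big(1-\tilde p(1-\cos x)\big)^t\,dx.$$
The integrand is nonnegative, and is at least $1/2$ for $|x|\le(1+tp)^{-1/2}$. Finally, $p\le I_r/\kappa$. □

### B. Proof of Lemma 2

For Bernoulli laws with logits $s_1,s_2$,
$$-\log B=\frac{\varphi(s_1)+\varphi(s_2)}2-\varphi\Big(\frac{s_1+s_2}2\Big)=\frac{\varphi''(s_*)}8(s_1-s_2)^2$$
for some $s_*$ between them. By (3), an inner product difference $\Delta$ contributes $(1+o(1))vh^2\Delta^2/8$ for each of $\ell^2$ user pairs. Now use $\ell^2vh^2=2J/k$. □

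### C. Proof of Lemma 3

Take a thin singular value decomposition $U=O\Sigma Q^\top$. The symmetric matrix $\Gamma=\sigma O\Sigma^{-1}O^\top+P^\perp$ satisfies
$$\|\Gamma\|\le1,\qquad \Gamma UU^\top\Gamma=\sigma^2P,\qquad P^\perp\Gamma=P^\perp.$$
With $Y=\Gamma U'$,
$$\begin{aligned}\|UU^\top-U'U'^\top\|_F^2&\ge\|\sigma^2P-YY^\top\|_F^2\\&=m\sigma^4-2\sigma^2\|PY\|_F^2+\|Y^\top Y\|_F^2\\&=\|Y^\top Y-\sigma^2I_m\|_F^2+2\sigma^2\|P^\perp Y\|_F^2.\end{aligned}$$
Since $P^\perp Y=P^\perp U'$, the claim follows. □

### D. Proof of Lemma 4

The singular values of a random $d\times m$ sign matrix lie in $\sqrt d\pm C(\sqrt m+t)$ with probability at least $1-2e^{-t^2}$ [17, Theorem 4.6.1]. This gives the first assertion.

(a) Apply this bound to all sets of $\lfloor\zeta k\rfloor$ rows, with $t^2=2\zeta k\log(e/\zeta)$. Whp every such submatrix has squared norm $O(m+\zeta k\log(e/\zeta))$. Now use $\|Pz\|\le\|U^\top z\|/\sigma$ and take $\zeta$ small.

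(b) Write $Px=U\lambda$, so that $\|\lambda\|\le2$. The hypothesis gives
$$\frac1k\sum_a\big||\langle u_a,\lambda\rangle|-1\big|\le\sqrt c.$$
The function $t\mapsto\big||t|-1\big|$ is 1-Lipschitz. By symmetrization and the contraction principle, the expected largest deviation of this average from its mean, over $\|\lambda\|\le2$, is $O(\sqrt{m/k})$. Thus whp, for all such $x$, the variable $Y=\langle u,\lambda\rangle$ with a fresh uniform sign vector $u$ satisfies $\mathbb E\big||Y|-1\big|\le2\sqrt c$.

The Cauchy–Schwarz and Khintchine inequalities give
$$\mathbb E(Y^2-1)^2\le\big(\mathbb E\big||Y|-1\big|\big)^{1/2}\big(\mathbb E(|Y|+1)^7\big)^{1/2}=O(c^{1/4}).$$
On the other hand,
$$\mathbb E(Y^2-1)^2=(\|\lambda\|^2-1)^2+2\Big(\|\lambda\|^4-\sum_j\lambda_j^4\Big).$$
As $c\to0$, both $\|\lambda\|$ and $\max_j|\lambda_j|$ therefore tend to $1$, uniformly. So $\lambda$ is within some $\eta(c)\to0$ of a signed coordinate vector. For the corresponding column, $\|x\mp U_j\|\le(\sqrt c+2\eta(c))\sqrt k$, which is at most $2\sqrt{\zeta k}$ for small $c$. □

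### E. Proof of Lemma 5

Write $\Lambda=\Lambda_{aj}$, and recall that $J\le L$. By Lemma 2, $B=\mathbb E\sqrt\Lambda=e^{-J+o(L)}$. Markov's inequality gives the upper bound.

Define $d\tilde{\mathbb P}=B^{-1}\sqrt\Lambda\,d\mathbb P$. Under $\tilde{\mathbb P}$ the edges are independent, and each has the midpoint $\bar s$ of its two logits $s_1,s_2$. Here $|s_2-s_1|=O(h)$. The contribution of one user pair to $\log\Lambda$ has range $O(h)$, variance $O(vh^2)$, and mean
$$(s_2-s_1)\varphi'(\bar s)-\varphi(s_2)+\varphi(s_1)=O(vh^3).$$
Thus $\log\Lambda$ has mean $O(Jh)=o(1)$ and standard deviation $\nu=O(\sqrt L)$.

It follows that $\tilde{\mathbb P}(-1\le\log\Lambda\le1+\nu)\ge1/4$ eventually. This is Chebyshev's inequality if $\nu\le1/2$, and the Berry–Esseen theorem otherwise. Changing measure back gives
$$\Pr(\Lambda\ge e^{-1})\ge\tfrac14Be^{-(1+\nu)/2}=e^{-J+o(L)}.\qquad\square$$

### F. Proof of Lemma 6

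Let $S'$ be a sum of $m-1$ uniform signs. Then $g_1=\frac12\mathbb E[g(S'+1)-g(S'-1)]\sim vh$, by (3) and the global bound on $g'$. Put $r(x)=(g(x)-g_0)/g_1-x$. We can write
$$kM=UU^\top-mI+K+Z,$$
where $K$ and $Z$ have zero diagonal, and
$$K_{ab}=r(\langle u_a,u_b\rangle),\qquad Z_{ab}=\frac{A_{ab}-\mathbb E[A_{ab}\mid U]}{\ell^2g_1}.$$
Since $\|UU^\top/k-P\|=o(1)$ whp, it suffices to show that $\|K\|$ and $\|Z\|$ are $o(k)$.

*The matrix $K$.* Let $a_d$ be the Fourier weight at level $d$ of $z\mapsto r(\sum_jz_j)$ on $\{\pm1\}^m$. By construction, $a_0=a_1=0$. The total influence formula and (3) give
$$\sum_dd\,a_d=\frac m4\,\mathbb E\big(r(S'+1)-r(S'-1)\big)^2=o(m).$$
The coefficients at each level are equal by symmetry. For four distinct clusters, we obtain
$$\mathbb E[K_{12}K_{23}K_{34}K_{41}]=\sum_{d\ge2}\frac{a_d^2}{\binom md}\le\frac{(\sum_dd\,a_d)^2}{m^2}=o(1),$$
because $d^2\binom md\ge m^2$ for $2\le d\le m$. Each of the other $O(k^3)$ terms of $\mathbb E\operatorname{tr}K^4$ is $O(m^2)$, since $r(x)=O(|x|+\sqrt m)$. Hence $\mathbb E\|K\|^4=o(k^4)$.

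*The matrix $Z$.* Given $U$, the entries above the diagonal are independent and centered, with variance $O(k/J)$. Each is a sum of independent terms of size $O(kh/J)$. As $J\ge\log k$, Bernstein's inequality gives $|Z_{ab}|\le C(\sqrt k+kh)$ except with probability $k^{-10}$.

Condition on all these bounds. This preserves independence and the order of the variance bounds. By Cauchy–Schwarz, it changes the mean of $Z$ by $o(1)$ in operator norm.

By [21, Corollary 3.12 and Remark 3.13], a symmetric $k\times k$ matrix with independent centered entries bounded by $\sigma_*$, and row sums of variances at most $\sigma_0^2$, has norm $O(\sigma_0+\sigma_*\sqrt{\log k})$ whp. Therefore
$$\|Z\|=O\Big(k/\sqrt J+(\sqrt k+kh)\sqrt{\log k}\Big)=o(k).\qquad\square$$
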